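\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\GN}{B^{\mathrm{GN}}}
\newcommand{\ks}{\kappa_{\mathrm{sds}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A nested-face augmented Lagrangian algorithm for nonlinear least squares over degenerate polyhedra: global convergence and iteration bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

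\begin{abstract}
\noindent Borie, Bastin and Dellacherie recently proved the global convergence of an augmented Lagrangian method whose inner solver moves along nested faces of a polyhedron and projects only onto subspaces. Their theorem needs a nondegenerate polyhedron, $\varepsilon$-active bounds with $\varepsilon$ below an unknown threshold, and a hypothesis on the growth of the quasi-Newton matrices. It gives no rate. We remove all three requirements by making two changes to the solver: nonnegative bound multipliers are carried from one iteration to the next, and the step computation ends when the slope of the model becomes small. A Cauchy point costs at most $2n+2$ subspace projections. On every polyhedron, all limit points of the inner iterates are critical. The exact projected gradient falls below $\omega$ within $O(\omega^{-2})$ iterations for bounded model Hessians, and within $O(\omega^{-3})$ iterations for the structured SR1 update. For analytic data, the inner iterates converge and $O(\omega^{-1})$ iterations suffice. Convergence of the outer iterations follows. An example shows that the original rule for releasing bounds can stall at a noncritical degenerate vertex.
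\end{abstract}

\noindent\textbf{Keywords:} constrained nonlinear least squares, augmented Lagrangian method, degeneracy, gradient projection, iteration complexity.

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{pb}
\min_{x\in\RR^n}\ f(x)=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad c(x)=0,\quad x\in\Omega,
\end{equation}
where $r\colon\RR^n\to\RR^{n_r}$ and $c\colon\RR^n\to\RR^{n_c}$ have Jacobians $J$ and $C$, and
\[\Omega=\{x\in\RR^n\mid Ax=b,\ l\le x\le u\}\]
is nonempty. Bounds may be infinite, and $A\in\RR^{m\times n}$ is arbitrary. A fixed variable can be written as a row of $A$, so we take $l_i<u_i$ for all $i$. Let $\calN_\Omega(x)$ be the normal cone of $\Omega$ at $x$. A feasible point $x_*$ is first-order critical, with multipliers $\lambda_*$, if
\begin{equation}\label{eq:kkt}
-\nabla f(x_*)-C(x_*)^\top\lambda_*\in\calN_\Omega(x_*).
\end{equation}

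The augmented Lagrangian (AL) framework of Conn, Gould, Sartenaer and Toint~\cite{cgst} reduces~\eqref{pb} to a sequence of minimizations of a smooth function $\varphi$ over $\Omega$. Borie, Bastin and Dellacherie~\cite{bbd}, whose work is our starting point, solve these subproblems by a trust-region method. Its model Hessians $H_k$ come from a structured symmetric rank-one (SR1) update. Its Cauchy point is found along nested faces of $\Omega$, so that no linear or quadratic program is solved. Their Theorem~5 states that a criticality measure, in which the bounds within distance $\varepsilon$ count as active, tends to zero along a subsequence. Combined with their Theorem~9, this gives convergence of the AL method. Besides smoothness and compactness, their inner analysis requires the following.
\begin{enumerate}[label=(H\arabic*),leftmargin=*,itemsep=1pt]
\item At every point of $\Omega$, the rows of $A$ and the normals of the active bounds are linearly independent.
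\item $0<\varepsilon\le\bar\varepsilon$, for a threshold $\bar\varepsilon$ that depends on $\Omega$ and is unavailable in practice.
\item $(1+\max_{i\le k}\|H_i\|)\,(\varphi(x_k)-\varphi(x_{k+1}))\to0$.
\end{enumerate}
Hypothesis (H1) already fails for $\{x\mid\sum_ix_i=1,\ 0\le x\le1\}$. Hypothesis (H3) is not verified in~\cite{bbd} for the SR1 update used there.

Methods that project only onto subspaces go back to Rosen~\cite{rosen}. Their classical difficulty is jamming~\cite{wolfe}, which is usually prevented by $\varepsilon$-active sets~\cite{zoutendijk} or, for simple bounds, by bending the search path~\cite{mccormick}. Du and Zhang~\cite{duzhang} proved that Rosen's method converges, for nondegenerate constraints and without a rate. Degeneracy is harmless if one can project onto $\Omega$ or minimize a model over it~\cite{calamaimore,bmt,hagerzhang}, and complexity bounds are then known~\cite{cgt,birginmartinez}, of order $\omega^{-2}$ for first-order models and tolerance $\omega$. Rinaldi and Zeffiro~\cite{rz} obtain this order for Frank--Wolfe variants on polytopes, in the criticality measure used below, as well as a linear rate under a \L{}ojasiewicz inequality. They need an oracle for linear minimization over $\Omega$, and their constants involve the pyramidal width of $\Omega$ or a related facial distance.

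Trust-region methods with unbounded model Hessians were studied by Powell~\cite{powell}, who proved convergence when $\|H_k\|$ grows at most linearly with the sum of the step lengths. The complexity analyses~\cite{lo,dho} allow growth with the iteration count, and the bound of~\cite{dho} is exponential when this growth is linear.

To our knowledge, these works leave open whether a method using $O(n)$ subspace projections per iteration, and only the bounds that are exactly active, can reach the order $\omega^{-2}$ on every polyhedron. They also give no polynomial bound for the SR1 method of~\cite{bbd}. We settle both points for a variant of that method.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item We show that when the nested-face path loses its slope, the bounds it has met yield better multipliers (Lemma~\ref{lem:key}). The gain is governed by an explicit constant that depends on $A$ alone. This estimate replaces (H1) and (H2).
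\item Without (H1)--(H3), we prove that every limit point of the inner iterates is critical. We also prove the bounds $O(\omega^{-2})$ for bounded $H_k$, $O(\omega^{-3})$ for SR1, and $O(\omega^{-1})$ for analytic data, in which case the iterates converge (Theorem~\ref{th:inner}).
\item We deduce the convergence of the AL method on every polyhedron, under a constraint qualification weaker than that of~\cite{bbd} (Theorem~\ref{th:outer}). We also show that (H1) cannot simply be dropped for the original release rule.
\end{enumerate}

As in~\cite{bbd}, $K$ counts outer iterations and $k$ inner ones, and a subscript denotes evaluation at the corresponding iterate. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $P_\Omega$ is the projection onto $\Omega$, used only in the analysis. Arithmetic is exact.

Section~\ref{sec:alg} describes the method, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:ex} contains the degenerate example.

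\section{The algorithm}\label{sec:alg}

\subsection{Augmented Lagrangian framework}\label{sec:al}

\begin{assumption}\label{as:smooth}
The functions $r$ and $c$ are of class $C^2$ on $\RR^n$.
\end{assumption}

Given multipliers $\lambda$ and a penalty parameter $\mu$, the subproblem is to minimize
\[\varphi(x)=f(x)+\inner{\lambda}{c(x)}+\tfrac\mu2\|c(x)\|^2\]
over $\Omega$. We measure criticality by
\[\chi(x)=\dist\big(-\nabla\varphi(x),\calN_\Omega(x)\big),\]
which is the norm of the projection of $-\nabla\varphi(x)$ onto the tangent cone of $\Omega$. The stopping test of~\cite{bbd} projects onto a smaller cone, so $\chi(x)\le\omega$ implies that test for every $\varepsilon\ge0$. Moreover, $P_\Omega$ is nonexpansive and $x=P_\Omega[x+w]$ for all $w\in\calN_\Omega(x)$. Hence
\begin{equation}\label{eq:chihat}
\hat\chi(x):=\|P_\Omega[x-\nabla\varphi(x)]-x\|\le\chi(x).
\end{equation}

We keep the outer updates of~\cite{bbd}. Fix $\lambda_0$, $\mu_0>1$, $\tau>1$ and positive constants $\bar\omega,\bar\eta,\kappa_\omega,\kappa_\eta,\beta_\omega,\beta_\eta$, and set $\omega_0=\bar\omega\mu_0^{-\kappa_\omega}$, $\eta_0=\bar\eta\mu_0^{-\kappa_\eta}$. Iteration $K$ runs the inner solver with $(\lambda,\mu)=(\lambda_K,\mu_K)$, from the previous iterate, until it finds $x_K\in\Omega$ with $\chi(x_K)\le\omega_K$. Let $\bar\lambda_K=\lambda_K+\mu_Kc(x_K)$. The next values of $(\lambda,\mu,\omega,\eta)$ are
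\begin{equation}\label{eq:outer}
\begin{cases}
\big(\bar\lambda_K,\ \mu_K,\ \omega_K\mu_K^{-\beta_\omega},\ \eta_K\mu_K^{-\beta_\eta}\big)&\text{if }\|c(x_K)\|\le\eta_K,\\[2pt]
\big(\lambda_K,\ \tau\mu_K,\ \bar\omega(\tau\mu_K)^{-\kappa_\omega},\ \bar\eta(\tau\mu_K)^{-\kappa_\eta}\big)&\text{otherwise.}
\end{cases}
\end{equation}
Whether or not $\mu_K$ stays bounded, $\omega_K$ and $\eta_K$ tend to zero.

The solver never computes $\chi$, but maintains an upper bound on it. For a finite bound $\beta$ on the variable $x_i$, let $n_\beta$ be its inward normal: $e_i$ for a lower bound and $-e_i$ for an upper bound. Let $E$ be the matrix with columns $n_\beta$, and let $\calA(x)$ be the set of bounds active at $x$. The vectors $n_\beta$, $\beta\in\calA(x)$, are orthonormal. For a set $W$ of bounds, $P_W$ is the orthogonal projector onto
\[T_W=\{d\mid Ad=0,\ \inner{n_\beta}{d}=0\text{ for }\beta\in W\},\]
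and $P=P_\emptyset$. We call a vector $\theta$ \emph{admissible at $x$} if $\theta\ge0$ and its support lies in $\calA(x)$. The cone $\calN_\Omega(x)$ consists of the vectors $-A^\top\xi-E\theta$ with $\xi\in\RR^m$ and $\theta$ admissible. Therefore
\begin{equation}\label{eq:chi}
\chi(x)=\min\big\{\|P(\nabla\varphi(x)-E\theta)\|\ \big|\ \theta\text{ admissible at }x\big\}.
\end{equation}

\subsection{Inner minimization process}

Write $g_k=\nabla\varphi(x_k)$ and $q_k(s)=\inner{g_k}{s}+\frac12\inner{s}{H_ks}$, with $H_k$ symmetric. A trial step $s_k$ is judged by
\[\rho_k=\frac{\varphi(x_k+s_k)-\varphi_k}{q_k(s_k)},\]
with $\rho_k=1$ if $s_k=0$. Iteration $k$ is \emph{successful} if $\rho_k\ge\bar\rho$, for a fixed $\bar\rho\in(0,1)$. A zero step needs no evaluation, but it counts as an iteration and changes the multipliers. For constants $0<\alpha_0\le\alpha_1<1<\alpha_2$, the radius must satisfy
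\begin{equation}\label{eq:radius}
\begin{aligned}
\Delta_k\le\Delta_{k+1}&\le\max(\Delta_k,\alpha_2\|s_k\|_\infty)&&\text{if }\rho_k\ge\bar\rho,\\
\alpha_0\|s_k\|_\infty\le\Delta_{k+1}&\le\alpha_1\Delta_k&&\text{otherwise.}
\end{aligned}
\end{equation}
The rule analyzed in~\cite{bbd} is of this form.

\begin{algorithm}[ht]
\caption{Inner solver}\label{alg:inner}
\begin{algorithmic}[1]
\Require $x_0\in\Omega$, $\Delta_0>0$, tolerance $\omega\ge0$
\State $(W,\theta_0)\gets\textsc{Release}(x_0,g_0,0)$
\For{$k=0,1,\dots$}
\State $\nu_k\gets\|P(g_k-E\theta_k)\|$; \textbf{if} $\nu_k\le\omega$, \textbf{return} $x_k$
\State Compute $s_k^C$ and $\theta_k^+$ by Algorithm~\ref{alg:cauchy} and~\eqref{eq:thetaplus}
\State Compute a step $s_k$ satisfying~\eqref{eq:step}
\If{$\rho_k\ge\bar\rho$}
\State $x_{k+1}\gets x_k+s_k$ and $(W,\theta_{k+1})\gets\textsc{Release}(x_{k+1},g_{k+1},\theta_k^+)$
\Else
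\State $x_{k+1}\gets x_k$ and $\theta_{k+1}\gets\theta_k$; keep $W$
\EndIf
\State Choose $\Delta_{k+1}$ by~\eqref{eq:radius}, and $H_{k+1}$, with $H_{k+1}=H_k$ if $x_{k+1}=x_k$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:inner}, $\theta_k$ will always be admissible at $x_k$. By~\eqref{eq:chi}, $\chi(x_k)\le\nu_k$.

\subsection{Step computation}

We omit the index $k$ in this subsection.

\paragraph{Release of bounds}
The working set is chosen by Algorithm~\ref{alg:release}. It is the inner loop of the nonnegative least-squares method of Lawson and Hanson~\cite[Chapter~23]{lh}. Solving~\eqref{eq:chi} completely is a known remedy for degeneracy in linear programming~\cite{dax,barnes}. We do not solve it: the procedure only removes bounds, and its output need not give a feasible direction.

\begin{algorithm}[ht]
\caption{$\textsc{Release}(x,g,\theta)$, for $\theta$ admissible at $x$}\label{alg:release}
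\begin{algorithmic}[1]
\State $W\gets\calA(x)$
\Loop
\State Let $\hat\theta$ be any minimizer of $\|P(g-E\hat\theta)\|$ among vectors supported in $W$
\State \textbf{if} $\hat\theta\ge0$, \textbf{return} $(W,\hat\theta)$
\State $t\gets\min\{\theta_\beta/(\theta_\beta-\hat\theta_\beta)\mid\hat\theta_\beta<0\}$
\State Remove from $W$ the bounds attaining this minimum
\State $\theta\gets\theta+t(\hat\theta-\theta)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:release}
Algorithm~\ref{alg:release} solves at most $n+1$ linear least-squares problems. Its output $\hat\theta$ is nonnegative and supported in $W\subseteq\calA(x)$. With $\theta$ denoting the input,
\[P(g-E\hat\theta)=P_Wg\qquad\text{and}\qquad\|P_Wg\|\le\|P(g-E\theta)\|.\]
\end{lemma}
\begin{proof}
The choice of $t\in[0,1)$ keeps $\theta$ nonnegative and supported in $W$. Hence the residual norm of $\hat\theta$ is at most that of $\theta$, and by convexity the residual norm of $\theta$ never increases. Each pass except the last removes a bound, and $|\calA(x)|\le n$. Finally, $P(g-E\hat\theta)$ is the residual of the best approximation of $g$ in the span of the rows of $A$ and the $n_\beta$, $\beta\in W$. This span is $T_W^\perp$.
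\end{proof}

\paragraph{Cauchy step}
Fix any $\kappa\in(0,1)$, and recall that $\nu=\|P_Wg\|>0$. Algorithm~\ref{alg:cauchy} follows the nested-face path of~\cite{bbd}, whose segments may have zero length. It ends at the trust-region boundary, at a minimizer of the model along a segment, or at a breakpoint where the rate of decrease is at most $\kappa\nu$.

\begin{algorithm}[ht]
\caption{Cauchy step}\label{alg:cauchy}
\begin{algorithmic}[1]
\State $d_0\gets0$ and $W_0\gets W$
\For{$i=0,1,\dots$}
\State $z_i\gets P_{W_i}g$
\State\label{ln:slope}\textbf{if} $\inner{g+Hd_i}{z_i}\le\kappa\nu\|z_i\|$, \textbf{return} $s^C=d_i$ and $p=i$
\State $d_{i+1}\gets d_i-tz_i$, with the largest $t\ge0$ such that
\Statex\hspace{4em}$x+d_{i+1}\in\Omega$,\quad $\|d_{i+1}\|_\infty\le\Delta$,\quad $\inner{g+Hd_{i+1}}{z_i}\ge0$
\State\label{ln:end}\textbf{if} $\|d_{i+1}\|_\infty=\Delta$ or $\inner{g+Hd_{i+1}}{z_i}=0$, \textbf{return} $s^C=d_{i+1}$ and $p=i$
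\State Choose $\beta_i\in\calA(x+d_{i+1})$ with $\inner{n_{\beta_i}}{z_i}>0$; set $W_{i+1}\gets W_i\cup\{\beta_i\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The bounds $\beta_0,\dots,\beta_{p-1}$ met by the path lie outside $W$, so their multipliers in $\theta$ are zero. We define $\theta^+$ by
\begin{equation}\label{eq:thetaplus}
\theta^+_{\beta_i}=\vartheta_i:=\max\big(0,\inner{n_{\beta_i}}{z_0}\big)\quad(0\le i<p),\qquad\theta^+_\beta=\theta_\beta\quad\text{otherwise.}
\end{equation}

\paragraph{Subspace minimization}
For a fixed $\sigma\in(0,\kappa/2]$, we allow any final step $s$ such that
\begin{equation}\label{eq:step}
\begin{gathered}
x+s\in\Omega,\qquad\|s\|_\infty\le\Delta,\qquad W_p\subseteq\calA(x+s),\\
q(s^C)-q(s)\ge\sigma\nu\|s-s^C\|.
\end{gathered}
\end{equation}
In particular, $\theta^+$ is admissible at $x+s$. The choice $s=s^C$ is allowed, by Proposition~\ref{prop:path} below.

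One may also use the minor iterations of~\cite{bbd}. These are successive runs of projected conjugate gradients (CG) in subspaces of $T_{W_p}$, starting from $s^C$. A run ends on the boundary of the feasible region if it would cross that boundary or meets nonpositive curvature. Only the tolerance has to change. We use the following consequence of the trapezoidal rule.
\begin{itemize}
\item[(T)] If the directional derivative of $q$ along a segment, per unit length, is at most $-a$ at its start and at most $0$ at its end, then $q$ decreases by at least $a/2$ times the length of the segment.
\end{itemize}

\begin{lemma}\label{lem:cg}
Suppose that each CG run is stopped, possibly before its first move, as soon as the projected model gradient has norm at most $\kappa\nu$. Then~\eqref{eq:step} holds with $\sigma=\kappa/(2\sqrt n)$.
\end{lemma}
\begin{proof}
Only the last condition needs proof. Consider a move of one run, and let $v_0,\dots,v_j$ be the projected model gradients of that run up to the start of the move. They are mutually orthogonal, and the search direction is $d=-\|v_j\|^2\sum_{i\le j}v_i/\|v_i\|^2$; see~\cite{hs}. Their norms exceed $\kappa\nu$, so $j+1\le n$ and
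\[-\frac{\inner{v_j}{d}}{\|d\|}=\Big(\sum_{i\le j}\|v_i\|^{-2}\Big)^{-1/2}\ge\frac{\kappa\nu}{\sqrt n}.\]
The derivative of $q$ along $d$ is nonpositive at the end of the move. Apply (T), sum over all moves, and use the triangle inequality.
\end{proof}

\subsection{Structured Hessian approximation}\label{sec:hess}

We take three approximations from~\cite{bbd} without change. The Gauss--Newton (GN) choice is $H_k=\GN_k:=J_k^\top J_k+\mu C_k^\top C_k$. The SR1 choice is $H_k=\GN_k+B_k$, with $B_0=0$. After an accepted nonzero step, set
\[\tilde y_k=(J_{k+1}-J_k)^\top r_{k+1}+(C_{k+1}-C_k)^\top(\lambda+\mu c_{k+1}),\qquad v_k=\tilde y_k-B_ks_k.\]
For a constant $\ks\in(0,1)$, the update is
\begin{equation}\label{eq:sr1}
B_{k+1}=B_k+\frac{v_kv_k^\top}{\inner{v_k}{s_k}}\qquad\text{if}\quad|\inner{v_k}{s_k}|>\ks\big(1+\|v_k\|\|s_k\|\big).
\end{equation}
In all other cases, $B_{k+1}=B_k$. The hybrid choice starts from $H_0=\GN_0$ and updates $B_k$ in the same way. After an accepted nonzero step, it takes $H_{k+1}=\GN_{k+1}$ if $\varphi_k-\varphi_{k+1}>\kappa_{\mathrm{hyb}}\varphi_k$, where $\kappa_{\mathrm{hyb}}\in(0,1)$, and $H_{k+1}=\GN_{k+1}+B_{k+1}$ otherwise.

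\section{Convergence analysis}\label{sec:conv}

\subsection{Global convergence of the inner minimization}

Here $\lambda$ and $\mu$ are fixed. Our only further assumption is also made in~\cite{bbd}.
\begin{assumption}\label{as:compact}
The level set $\calX=\{x\in\Omega\mid\varphi(x)\le\varphi(x_0)\}$ is compact.
\end{assumption}

Without $\varepsilon$-active bounds, the Cauchy step can be arbitrarily short, or zero, far from any critical point. No Cauchy decrease inequality of the usual kind is therefore available. We show instead that a short step reduces $\nu_k$ by a fixed fraction. The index $k$ is again omitted in the next two statements.

\begin{proposition}\label{prop:path}
Algorithm~\ref{alg:cauchy} is well defined and stops with $p\le n$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $x+s^C\in\Omega$, $\|s^C\|_\infty\le\Delta$ and $W_p\subseteq\calA(x+s^C)$;
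\item $-q(s^C)\ge\frac12\kappa\nu\|s^C\|$;
\item if $\|s^C\|_\infty<\Delta$, then $\|z_p\|\le\kappa\nu+\|H\|\|s^C\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
If line~\ref{ln:slope} does not return, then $z_i\ne0$, so the allowed values of $t$ form a compact interval containing $0$. If line~\ref{ln:end} does not return either, a bound of $\Omega$ blocks the move, so $\beta_i$ exists. Since $z_i\in T_{W_i}\setminus T_{W_{i+1}}$, the dimension of $T_{W_i}$ drops at each pass, and $p\le n$.

A bound is active when it enters the working set, and all later directions are orthogonal to its normal. This gives (i). Statement (ii) follows from (T) on each segment. In case (iii), both exits give $\inner{g+Hs^C}{z_p}\le\kappa\nu\|z_p\|$. The claim follows because $\inner{g}{z_p}=\|z_p\|^2$.
\end{proof}

Together with Lemma~\ref{lem:release}, this shows that the working set and the Cauchy step cost at most $2n+2$ subspace projections.

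For $F\subseteq\{1,\dots,n\}$, let $A_F$ be the corresponding column submatrix of $A$. Let $\vol(F)$ be the product of its nonzero singular values, an empty product being $1$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\max\Big\{\frac{\vol(F)}{\vol(F')}\ \Big|\ F'\subseteq F,\ \rank A_{F'}=\rank A_F\Big\},\qquad\gamma=\frac1{2n\Gamma^2}.
\end{equation}
The constant $\Gamma\in[1,\infty)$ does not depend on $b$, $l$ or $u$, and the algorithm does not use it. It equals $1$ for a box and $\sqrt n$ for $A=(1,\dots,1)$. If $A$ has integer entries, then $\vol(F')^2$ is a positive integer by the Cauchy--Binet formula, so $\Gamma\le\max(1,\|A\|)^m$.

The following lemma is the core of the analysis. It converts the slope lost along the path into a reduction of the multiplier residual.

\begin{lemma}\label{lem:key}
The multipliers~\eqref{eq:thetaplus} satisfy
\[\|P(g-E\theta^+)\|\le\nu-\gamma\,(\nu-\|z_p\|)\le\nu.\]
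\end{lemma}
\begin{proof}
Write $P_i=P_{W_i}$, $n_i=n_{\beta_i}$ and $a_i=\|P_in_i\|$. Since $\inner{P_in_i}{z_i}=\inner{n_i}{z_i}>0$, we have $a_i\in(0,1]$. The subspaces are nested, so $z_i=P_iz_0$. Hence $w_i:=z_0-z_i$ is orthogonal to $T_{W_i}$, and $\|w_i\|^2=\nu^2-\|z_i\|^2$.

We first bound the growth of $\|w_i\|$. The space $T_{W_{i+1}}$ is the orthogonal complement of $P_in_i$ in $T_{W_i}$. Thus $z_{i+1}=z_i-a_i^{-2}\inner{n_i}{z_i}P_in_i$, and
\[\|w_{i+1}\|^2=\|w_i\|^2+a_i^{-2}\inner{n_i}{z_i}^2.\]
Because $w_i$ is orthogonal to $P_in_i$,
\[0<\inner{n_i}{z_i}=\inner{n_i}{z_0}-\inner{n_i-P_in_i}{w_i}\le\vartheta_i+\sqrt{1-a_i^2}\,\|w_i\|.\]
Combining the two relations gives
\[a_i^2\|w_{i+1}\|^2\le a_i^2\|w_i\|^2+\Big(\vartheta_i+\sqrt{1-a_i^2}\,\|w_i\|\Big)^2\le\big(\|w_i\|+\vartheta_i\big)^2.\]
Since $w_0=0$ and $a_i\le1$, induction yields
\begin{equation}\label{eq:wp}
a_0\cdots a_{p-1}\,\|w_p\|\le\sum_{i<p}\vartheta_i\le\sqrt n\,\|\vartheta\|.
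\end{equation}

We next show that $a_0\cdots a_{p-1}\ge1/\Gamma$. Let $F_i$ be the set of variables with no bound in $W_i$. The variable $j$ of the bound $\beta_i$ belongs to $F_i$, because $\inner{n_i}{z_i}\neq0$, and $F_{i+1}=F_i\setminus\{j\}$. Regard $G=A_{F_i}A_{F_i}^\top$ as an invertible operator on the range of $A_{F_i}$, so that $\det G=\vol(F_i)^2$. On the coordinates in $F_i$, the projector $P_i$ equals $I-A_{F_i}^\top G^{-1}A_{F_i}$. With $A_j$ the $j$th column of $A$, we obtain
\[a_i^2=1-A_j^\top G^{-1}A_j=\frac{\det(G-A_jA_j^\top)}{\det G}.\]
As $a_i>0$, the operator $G-A_jA_j^\top=A_{F_{i+1}}A_{F_{i+1}}^\top$ is invertible on the same range. Hence $\rank A_{F_{i+1}}=\rank A_{F_i}$ and $a_i=\vol(F_{i+1})/\vol(F_i)$. The product telescopes to $\vol(F_p)/\vol(F_0)\ge1/\Gamma$. By~\eqref{eq:wp},
\[\|\vartheta\|^2\ge2\gamma\,(\nu^2-\|z_p\|^2)\ge2\gamma\nu\,(\nu-\|z_p\|).\]

Finally, Lemma~\ref{lem:release} gives $P(g-E\theta)=z_0$, so $P(g-E\theta^+)=P(z_0-\sum_i\vartheta_in_i)$. The $n_i$ are orthonormal, being normals of distinct bounds active at $x+s^C$. Also $\vartheta_i\inner{n_i}{z_0}=\vartheta_i^2$. Therefore
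\[\|P(g-E\theta^+)\|^2\le\Big\|z_0-\sum_i\vartheta_in_i\Big\|^2=\nu^2-\|\vartheta\|^2\le\big(\nu-\gamma(\nu-\|z_p\|)\big)^2.\qedhere\]
\end{proof}

We measure the steps by
\[\ell_k=\|s_k^C\|+\|s_k-s_k^C\|,\qquad\Lambda_k=\sum_{j<k,\ j\text{ successful}}\ell_j,\]
so that $\ell_k\ge\max(\|s_k\|,\|s_k^C\|)$. Proposition~\ref{prop:path}(ii) and~\eqref{eq:step} give, whatever the size of $H_k$,
\begin{equation}\label{eq:pred}
-q_k(s_k)\ge\sigma\nu_k\ell_k.
\end{equation}
Hence $\rho_k$ is well defined, the iterates remain in $\calX$, and $\varphi_k$ decreases to a limit $\varphi_\infty$.

Let $D$ be the diameter of $\calX$. By~\eqref{eq:radius}, $\Delta_k\le\max(\Delta_0,\alpha_2D)$. All iterates and trial points thus lie in a compact convex set determined by $\calX$, $\Delta_0$ and $\alpha_2$. By Assumption~\ref{as:smooth}, there is $L>0$ such that $\|\nabla\varphi\|\le L$ and $\|\nabla^2\varphi\|\le L$ on this set, and such that $\|\GN_k\|\le L$ and $\|\tilde y_k\|\le L\|s_k\|$.

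\begin{theorem}\label{th:step}
Under Assumptions~\ref{as:smooth} and~\ref{as:compact}, every successful iteration satisfies
\begin{equation}\label{eq:descent}
\varphi_k-\varphi_{k+1}\ge\bar\rho\sigma\nu_k\ell_k\qquad\text{and}\qquad\nu_{k+1}\le\nu_k+L\ell_k.
\end{equation}
If in addition $\|s_k^C\|_\infty<\Delta_k$, then
\begin{equation}\label{eq:contract}
\nu_{k+1}\le\big(1-\gamma(1-\kappa)\big)\nu_k+\big(L+\gamma\|H_k\|\big)\ell_k.
\end{equation}
\end{theorem}
\begin{proof}
The first inequality follows from~\eqref{eq:pred}. By Lemma~\ref{lem:release},
\[\nu_{k+1}\le\|P(g_{k+1}-E\theta_k^+)\|\le\|P(g_k-E\theta_k^+)\|+L\ell_k.\]
Lemma~\ref{lem:key} gives the second inequality. It also gives~\eqref{eq:contract}, because $\nu_k-\|z_p\|\ge(1-\kappa)\nu_k-\|H_k\|\ell_k$ by Proposition~\ref{prop:path}(iii).
\end{proof}

We can now bound the number of iterations by the distance travelled. Let $S(k_1,k_2)$ be the number of successful iterations $k$ with $k_1\le k<k_2$.

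\begin{lemma}\label{lem:count}
Let Assumptions~\ref{as:smooth} and~\ref{as:compact} hold. Suppose that $\nu_k>\omega>0$ and $\|H_k\|\le h$ for all $k<k_2$. Then
\begin{equation}\label{eq:deltamin}
\Delta_k\ge\underline\Delta:=\min\Big(\Delta_0,\ \frac{2\alpha_0(1-\bar\rho)\sigma\,\omega}{\sqrt n\,(L+h)}\Big)\qquad\text{for }k\le k_2.
\end{equation}
For $k_1\le k_2$ and $\Lambda=\Lambda_{k_2}-\Lambda_{k_1}$,
\begin{align}
S(k_1,k_2)&\le\frac{2n\Gamma^2(\nu_{k_1}+L\Lambda)+h\Lambda}{(1-\kappa)\,\omega}+\frac{\Lambda}{\underline\Delta},\label{eq:S}\\
k_2&\le S(0,k_2)+\frac{S(0,k_2)\log\alpha_2+\log(\Delta_0/\underline\Delta)}{\log(1/\alpha_1)}.\label{eq:U}
\end{align}
In particular, if $\omega\le1$, then
\begin{equation}\label{eq:master}
k_2\le M_0\,(1+h)(1+\Lambda_{k_2})/\omega,
\end{equation}
where $M_0$ depends only on $n$, $\Gamma$, $L$, $\Delta_0$ and the constants of the algorithm.
\end{lemma}
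\begin{proof}
If iteration $k<k_2$ is unsuccessful, then $s_k\ne0$. By~\eqref{eq:pred} and Taylor's theorem,
\[(1-\bar\rho)\sigma\omega\|s_k\|\le\varphi(x_k+s_k)-\varphi_k-q_k(s_k)\le\tfrac12(L+h)\|s_k\|^2.\]
Hence $\Delta_{k+1}\ge\alpha_0\|s_k\|/\sqrt n\ge\underline\Delta$. Successful iterations do not reduce the radius, so~\eqref{eq:deltamin} holds.

A successful iteration with $\|s_k^C\|_\infty=\Delta_k$ has $\ell_k\ge\underline\Delta$. There are at most $\Lambda/\underline\Delta$ of these in $[k_1,k_2)$. Let $S'$ count the other successful iterations in this range. Unsuccessful iterations leave $\nu_k$ unchanged, so summing the bounds on $\nu_{k+1}$ in Theorem~\ref{th:step} gives
\[0\le\nu_{k_2}\le\nu_{k_1}+(L+\gamma h)\Lambda-\gamma(1-\kappa)\omega S'.\]
This proves~\eqref{eq:S}. With $S=S(0,k_2)$, rule~\eqref{eq:radius} gives $\underline\Delta\le\Delta_{k_2}\le\Delta_0\alpha_2^S\alpha_1^{k_2-S}$, which is~\eqref{eq:U}. Inequality~\eqref{eq:master} follows from $\nu_0\le\|g_0\|\le L$ and $\log t\le t$.
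\end{proof}

The distance travelled also controls the SR1 matrices. Determinants are a classical tool for the BFGS update~\cite{byrdnocedal}. Since SR1 matrices can be singular or indefinite, we shift them by an imaginary multiple of the identity. The absolute term in the safeguard~\eqref{eq:sr1} is essential to both parts of the proof.

\begin{lemma}\label{lem:hess}
Let Assumptions~\ref{as:smooth} and~\ref{as:compact} hold, and set $\delta=\sqrt{\ks/(4L)}$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For the SR1 and hybrid choices, $\|B_k\|\le L\exp(\Lambda_k/\delta)$. If $(\Lambda_k)$ is bounded, only finitely many updates are performed.
\item For the SR1 choice, $\|H_k\|\le L+L_1^3\ks^{-4}\Lambda_k$, where $L_1=2LD+4L/\bar\rho$. For the hybrid choice, $\|H_k\|=O(1+\Lambda_k)$ along every run with $\varphi_\infty\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $Z_k=B_k+\mathrm iLI$, where $\mathrm i^2=-1$. As $B_k$ is real symmetric, $Z_k^\top=Z_k$ and $\|Z_k^{-1}\|\le1/L$. Consider an update, and put $w=\tilde y_k+\mathrm iLs_k$. Then $v_k=w-Z_ks_k$ and $\|w\|^2\le2L^2\|s_k\|^2$. With transposes taken without conjugation,
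\[\frac{\det Z_{k+1}}{\det Z_k}=1+\frac{v_k^\top Z_k^{-1}v_k}{v_k^\top s_k}=\frac{v_k^\top Z_k^{-1}w}{v_k^\top s_k}=\frac{w^\top Z_k^{-1}w-s_k^\top w}{v_k^\top s_k}.\]
In modulus, the last numerator is at most $(2+\sqrt2)L\|s_k\|^2$ and the denominator exceeds $\ks$. Since $t^2\le4e^{-2}e^t$ for $t\ge0$,
\[|\det Z_{k+1}|/|\det Z_k|\le(\|s_k\|/\delta)^2\le4e^{-2}\exp(\ell_k/\delta).\]
If $U_k$ updates precede iteration $k$, it follows that
\[L^{n-1}\max(L,\|B_k\|)\le|\det Z_k|\le L^n(4e^{-2})^{U_k}\exp(\Lambda_k/\delta).\]
Both claims follow, because $4e^{-2}<1$.

(ii) Consider an update at an iteration where $H_k=\GN_k+B_k$. The step was accepted, so $|q_k(s_k)|\le(\varphi_k-\varphi_{k+1})/\bar\rho\le L\|s_k\|/\bar\rho$. Hence
\[|\inner{s_k}{H_ks_k}|=2|q_k(s_k)-\inner{g_k}{s_k}|\le4L\|s_k\|/\bar\rho.\]
As $v_k=\tilde y_k+\GN_ks_k-H_ks_k$ and $\|s_k\|\le D$, the number $a=|\inner{v_k}{s_k}|$ is at most $L_1\|s_k\|$. The safeguard gives $a>\ks\|v_k\|\|s_k\|$ and $a>\ks$. Therefore
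\begin{equation}\label{eq:incr}
\|B_{k+1}-B_k\|=\frac{\|v_k\|^2}{a}\le\frac{a}{\ks^2\|s_k\|^2}\le\frac{a^3}{\ks^4\|s_k\|^2}\le\frac{L_1^3}{\ks^4}\,\ell_k.
\end{equation}
Summing proves the claim for SR1.

For the hybrid choice, suppose first that $\varphi_\infty<0$. Once $\varphi_k<0$, every accepted nonzero step selects the GN matrix, so $(H_k)$ is bounded. Now suppose that $\varphi_\infty>0$. Each selection of the GN matrix requires a decrease of at least $\kappa_{\mathrm{hyb}}\varphi_\infty$, so there are finitely many, and each lasts until the next accepted nonzero step. Thus~\eqref{eq:incr} covers all but finitely many updates. Each remaining update changes $B_k$ by a finite amount, which proves the claim.
\end{proof}

The tolerance affects only the stopping test. We therefore consider Algorithm~\ref{alg:inner} run with tolerance zero, and set
\[N(\omega)=\inf\{k\mid\nu_k\le\omega\}.\]
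This is the number of iterations performed with tolerance $\omega$, and $\chi(x_{N(\omega)})\le\omega$. If the run with tolerance zero stops, it does so at a critical point and $N(\omega)$ is bounded. Our main result covers the other case.

\begin{theorem}\label{th:inner}
Let $\Omega$ be any nonempty polyhedron of the above form, and let Assumptions~\ref{as:smooth} and~\ref{as:compact} hold. Let $H_k$ be the GN, SR1 or hybrid approximation or, more generally, satisfy $\|H_k\|\le h(\Lambda_k)$ for a nondecreasing function $h\colon[0,\infty)\to[0,\infty)$. Suppose that Algorithm~\ref{alg:inner} generates an infinite sequence.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item $N(\omega)$ is finite for every $\omega>0$, and $\lim_k\hat\chi(x_k)=0$. Every limit point of $(x_k)$ is a critical point of $\varphi$ on $\Omega$.
\item If $(H_k)$ is bounded, as it is for GN, then $N(\omega)=O(\omega^{-2})$. If $\|H_k\|=O(1+\Lambda_k)$, then $N(\omega)=O(\omega^{-3})$. The latter case includes SR1, and the hybrid choice when $\varphi_\infty\ne0$.
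\item If $r$ and $c$ are real analytic, then $(\Lambda_k)$ and $(H_k)$ are bounded, $(x_k)$ converges to a critical point $x_*$, $\nu_k\to0$, and $N(\omega)=O(\omega^{-1})$. If moreover $\varphi(x)-\varphi(x_*)\le M\chi(x)^2$ for some $M$ and all $x\in\Omega$ near $x_*$, then $N(\omega)=O(\log(1/\omega))$.
\end{enumerate}
For GN and SR1, the constants in (ii) depend only on $n$, $\Gamma$, $L$, $D$, $\varphi_0-\min_\calX\varphi$, $\Delta_0$ and the constants of the algorithm. The constants for the hybrid choice, and those in (iii), may depend on the run.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hess}(i), the three approximations satisfy the growth condition with $h(t)=L+L\exp(t/\delta)$.

Let $\omega\in(0,1]$, and suppose that $\nu_k>\omega$ for all $k<k_2$. By~\eqref{eq:descent},
\[\Lambda_{k_2}\le\bar\Lambda:=\frac{\varphi_0-\min_\calX\varphi}{\bar\rho\sigma\omega}.\]
Then~\eqref{eq:master} bounds $k_2$, and we conclude that
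\[N(\omega)\le M_0\big(1+h(\bar\Lambda)\big)(1+\bar\Lambda)/\omega<\infty.\]
Taking $h$ constant or affine, and using Lemma~\ref{lem:hess}(ii), proves (ii).

We complete the proof of (i). All $\nu_k$ are positive, so the finiteness of $N(\omega)$ for every $\omega$ gives $\liminf_k\nu_k=0$. Recall that $\hat\chi(x_k)\le\nu_k$ by~\eqref{eq:chihat}, and note that $\hat\chi$ is $(2+L)$-Lipschitz on $\calX$. Suppose that $\hat\chi(x_j)\ge2a>0$ for infinitely many $j$. For such a $j$, let $k>j$ be the first index with $\hat\chi(x_k)<a$. Then $\nu_i\ge a$ for $j\le i<k$, and~\eqref{eq:descent} gives
\[a\le(2+L)(\Lambda_k-\Lambda_j)\le\frac{2+L}{\bar\rho\sigma a}\,(\varphi_j-\varphi_\infty).\]
This fails for large $j$. Hence $\hat\chi(x_k)\to0$, and limit points are critical because $\hat\chi$ is continuous.

For (iii), we use the descent argument of Absil, Mahony and Andrews~\cite{ama}. The sum of $\varphi$ and the indicator function of $\Omega$ is subanalytic and continuous on its closed domain. Its least subgradient norm is $\chi$. By the \L{}ojasiewicz inequality of~\cite[Theorem~3.1]{bdl}, each critical point $\bar x$ has a neighborhood in $\Omega$ on which $|\varphi(x)-\varphi(\bar x)|^a\le M_1\chi(x)$, for some $a\in[\frac12,1)$ and $M_1>0$. The limit points of $(x_k)$ form a compact set of critical points on which $\varphi=\varphi_\infty$. A finite cover therefore provides $a$ and $M_1$ such that $\psi_k:=\varphi_k-\varphi_\infty$ satisfies
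\begin{equation}\label{eq:loj}
\psi_k^a\le M_1\nu_k\qquad\text{for all large }k.
\end{equation}
At a successful iteration with $k$ large and $\psi_k>0$, concavity and~\eqref{eq:descent} give
\[\psi_k^{1-a}-\psi_{k+1}^{1-a}\ge(1-a)\psi_k^{-a}(\psi_k-\psi_{k+1})\ge\frac{\ell_k}{M_2},\qquad M_2=\frac{M_1}{(1-a)\bar\rho\sigma}.\]
If $\psi_k=0$, a successful iteration has $\ell_k=0$. Summing, we find that $\Lambda_\infty=\lim_k\Lambda_k$ satisfies
\begin{equation}\label{eq:tail}
\Lambda_\infty-\Lambda_k\le M_2\psi_k^{1-a}\qquad\text{for all large }k.
\end{equation}
Thus $\Lambda_\infty<\infty$, the iterates converge, and $\|H_k\|\le h(\Lambda_\infty)$. By~\eqref{eq:descent}, $\nu_k-L\Lambda_k$ is nonincreasing, so $\nu_k$ converges to its lower limit $0$. The bound $N(\omega)=O(\omega^{-1})$ follows from~\eqref{eq:master}.

Under the last hypothesis, \eqref{eq:loj} holds with $a=\frac12$. Put $k_j=N(2^{-j})$, which tends to infinity. For large $j$, \eqref{eq:loj} and~\eqref{eq:tail} give $\Lambda_\infty-\Lambda_{k_j}\le M_1M_22^{-j}$. Apply~\eqref{eq:S} to the range $[k_j,k_{j+1})$ with $\omega=2^{-j-1}$. Since $\nu_{k_j}\le2^{-j}$, it shows that $S(k_j,k_{j+1})$ is bounded independently of $j$. Hence $S(0,k_j)=O(j)$, and $k_j=O(j)$ by~\eqref{eq:U}.
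\end{proof}

In case (iii), Lemma~\ref{lem:hess}(i) shows that the safeguard~\eqref{eq:sr1} eventually skips every update. Also, since $x_k\to x_*$ and $\chi(x_k)\to0$, the main result of Burke and Mor\'e~\cite{burkemore} shows that the iterates eventually remain in the face of $\Omega$ exposed by $-\nabla\varphi(x_*)$.

Conclusion (i) also holds for arbitrary matrices satisfying (H3). Indeed, suppose that $\nu_k>\omega$ for all $k$, and let $b_k=1+\max_{i\le k}\|H_i\|$. By~\eqref{eq:descent}, $b_k\ell_k\to0$ along successful iterations, whereas $b_k\Delta_k$ is bounded away from zero by~\eqref{eq:deltamin}. So~\eqref{eq:contract} applies to all late successful iterations, and each of them reduces $\nu_k$ by at least $\gamma(1-\kappa)\omega/2$. There are thus finitely many. Then $H_k$ is eventually constant and $\Delta_k\to0$, which contradicts~\eqref{eq:deltamin}. Hence $N(\omega)<\infty$, and the rest of the proof of (i) is unchanged.

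\subsection{Global convergence of the algorithm}

Once the inner solver is known to terminate, the outer iterations can be treated by the standard arguments of~\cite{cgst,abms}. We include them to show that (H1) is not needed at this level either. We use Robinson's constraint qualification in its dual form:
\begin{equation}\label{eq:cq}
-C(x_*)^\top y\in\calN_\Omega(x_*)\quad\Longrightarrow\quad y=0.
\end{equation}
It is assumed in~\cite{bbd} that $C(x_*)$ maps $T_{\calA(x_*)}$ onto $\RR^{n_c}$. That condition implies~\eqref{eq:cq}, because $\calN_\Omega(x_*)$ is orthogonal to $T_{\calA(x_*)}$. For the same reason, it makes the multipliers in~\eqref{eq:kkt} unique.

\begin{theorem}\label{th:outer}
Let Assumption~\ref{as:smooth} hold, and let Assumption~\ref{as:compact} hold for each subproblem. Solve the subproblems by Algorithm~\ref{alg:inner} with the GN, SR1 or hybrid approximation. Then every inner minimization terminates. If a subsequence $(x_K)_{K\in\calK}$ converges to $x_*$, then:
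\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $x_*$ is a critical point of $\|c\|^2$ on $\Omega$;
\item if~\eqref{eq:cq} holds, then $c(x_*)=0$, the sequence $(\bar\lambda_K)_{K\in\calK}$ is bounded, and each of its limit points $\lambda_*$ satisfies~\eqref{eq:kkt}.
\end{enumerate}
\end{theorem}
\begin{proof}
Termination follows from Theorem~\ref{th:inner}(i). For large $K\in\calK$, we have $\calA(x_K)\subseteq\calA(x_*)$, hence $\calN_\Omega(x_K)\subseteq\calN_\Omega(x_*)$ and
\begin{equation}\label{eq:akkt}
\dist\big(-\nabla f(x_K)-C(x_K)^\top\bar\lambda_K,\ \calN_\Omega(x_*)\big)\le\omega_K\to0.
\end{equation}
If $(\mu_K)$ is bounded, then $\|c(x_K)\|\le\eta_K$ for large $K$, so $c(x_*)=0$ and (i) holds.

Suppose instead that $\mu_K\to\infty$. By~\eqref{eq:outer}, while the penalty parameter keeps a value $\mu$, the multipliers move by at most
\[\sum_{j\ge0}\mu\,\bar\eta\,\mu^{-\kappa_\eta-j\beta_\eta}\le M_3\,\mu^{1-\kappa_\eta},\qquad M_3=\frac{\bar\eta}{1-\mu_0^{-\beta_\eta}}.\]
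Writing $\mu_K=\mu_0\tau^{i_K}$, we get
\[\frac{\|\lambda_K\|}{\mu_K}\le\frac{\|\lambda_0\|}{\mu_K}+M_3(i_K+1)\,\mu_K^{-\min(1,\kappa_\eta)}\to0.\]
Hence $\bar\lambda_K/\mu_K\to c(x_*)$ along $\calK$. Dividing~\eqref{eq:akkt} by $\mu_K$ gives $-C(x_*)^\top c(x_*)\in\calN_\Omega(x_*)$ in the limit, which is (i).

Under~\eqref{eq:cq}, statement (i) forces $c(x_*)=0$. If $\|\bar\lambda_K\|\to\infty$ along a subsequence of $\calK$, dividing~\eqref{eq:akkt} by $\|\bar\lambda_K\|$ produces a unit vector $y$ that contradicts~\eqref{eq:cq}. So the multipliers are bounded, and~\eqref{eq:kkt} follows by taking limits in~\eqref{eq:akkt}.
\end{proof}

\section{A degenerate example}\label{sec:ex}

The rule of~\cite{bbd} releases all bounds whose multiplier estimates have the wrong sign, and then fixes again those at which the resulting direction points outwards. When the estimates are not unique, \cite[Section~2.5]{bbd} selects the ones with the least sum of squared sign violations. We show that this rule can stall. Let
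\[\varphi(x)=\tfrac12\|x-(1,5,4,0)\|^2,\qquad A=\begin{pmatrix}1&-1&1&0\\7&0&9&-1\end{pmatrix},\qquad b=0,\]
with the three bounds $x_1,x_2,x_3\ge0$. Here $H=I$ and the level sets are compact. At $x=0$, the gradient is $g=-(1,5,4,0)$. This point is not critical, since $(0,1,1,9)$ is a feasible descent direction.

The least-squares estimates at $0$ are $-(1,5,4)+t(1,-1,1)$, $t\in\RR$. The sum of their squared violations is convex in $t$ and equals $42+3t^2$ near $t=0$. So $t=0$ is selected, and all three bounds are released. The null space of $A$ has the basis $(1,1,0,7)$, $(0,1,1,9)$, with Gram matrix $\left(\begin{smallmatrix}51&64\\64&83\end{smallmatrix}\right)$. The inner products of $-g$ with these vectors are $6$ and $9$, which gives
\[-Pg=\tfrac{3}{137}(-26,-1,25,43).\]
This direction points outwards at the first two bounds, and both are fixed again. As $T_{\{1,2\}}=\{0\}$, the step is zero. The rule has no memory, so the method never leaves $x=0$, for any $\varepsilon\ge0$ and any radius.

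Now apply Algorithm~\ref{alg:inner} with $\kappa=\frac12$, $\Delta_0=1$ and least-norm choices of $\hat\theta$. The first call to \textsc{Release} also frees all three bounds. If the path adds bound $1$ first, it continues along $(0,1,1,9)$ to the minimizer $\frac9{83}(0,1,1,9)$.

If it adds bound $2$ first, then $z_1=\frac12(1,0,-1,-2)$, bound $1$ blocks, and the step is zero. But~\eqref{eq:thetaplus} records $\theta^+=\frac3{137}(26,1,0)$. The next call to \textsc{Release} removes bound $3$, computes $\hat\theta=(3,-9,0)$, removes bound $2$, and returns $W=\{1\}$ with $\hat\theta=(\frac{78}{83},0,0)$. The following Cauchy step reaches the minimizer.

\section*{Conclusion}

With nonnegative multipliers kept between iterations and a slope test in the step computation, the nested-face method converges on every polyhedron. It needs no $\varepsilon$-active bounds and no hypothesis on the structured SR1 matrices. For bounded model Hessians, it attains the order $\omega^{-2}$ known for methods that project onto $\Omega$, using only subspace projections.

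Several limitations remain. The results concern the modified solver, which we have not tested numerically. Our bound on $\Gamma$ for integer matrices is exponential in the number of equalities. We do not know whether the exponent $3$ for SR1 is sharp. Finally, for the hybrid approximation with nonanalytic data and $\varphi_\infty=0$, we have proved convergence but no polynomial bound.

\begin{thebibliography}{99}\small

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{abms} R. Andreani, E. G. Birgin, J. M. Mart\'inez and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. \emph{SIAM J. Optim.}, 18:1286--1309, 2008.

\bibitem{barnes} E. Barnes, V. Chen, B. Gopalakrishnan and E. L. Johnson. A least-squares primal-dual algorithm for solving linear programming problems. \emph{Oper. Res. Lett.}, 30:289--294, 2002.

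\bibitem{birginmartinez} E. G. Birgin and J. M. Mart\'inez. On regularization and active-set methods with complexity for constrained optimization. \emph{SIAM J. Optim.}, 28:1367--1395, 2018.

\bibitem{bdl} J. Bolte, A. Daniilidis and A. Lewis. The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.

\bibitem{bbd} P. Borie, F. Bastin and S. Dellacherie. A structured quasi-Newton augmented Lagrangian algorithm for nonlinear least squares with linear and nonlinear constraints. arXiv:2607.11239, version dated October 27, 2026.

\bibitem{burkemore} J. V. Burke and J. J. Mor\'e. Exposing constraints. \emph{SIAM J. Optim.}, 4:573--595, 1994.

\bibitem{bmt} J. V. Burke, J. J. Mor\'e and G. Toraldo. Convergence properties of trust region methods for linear and convex constraints. \emph{Math. Program.}, 47:305--336, 1990.

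\bibitem{byrdnocedal} R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.

\bibitem{calamaimore} P. H. Calamai and J. J. Mor\'e. Projected gradient methods for linearly constrained problems. \emph{Math. Program.}, 39:93--116, 1987.

\bibitem{cgt} C. Cartis, N. I. M. Gould and Ph. L. Toint. An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity. \emph{IMA J. Numer. Anal.}, 32:1662--1695, 2012.

\bibitem{cgst} A. R. Conn, N. Gould, A. Sartenaer and Ph. L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. \emph{SIAM J. Optim.}, 6:674--703, 1996.

\bibitem{dax} A. Dax. Linear programming via least squares. \emph{Linear Algebra Appl.}, 111:313--324, 1988.

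\bibitem{dho} Y. Diouane, M. L. Habiboullah and D. Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243, 2024.

\bibitem{duzhang} D.-Z. Du and X.-S. Zhang. Global convergence of Rosen's gradient projection method. \emph{Math. Program.}, 44:357--366, 1989.

\bibitem{hagerzhang} W. W. Hager and H. Zhang. An active set algorithm for nonlinear optimization with polyhedral constraints. \emph{Sci. China Math.}, 59:1525--1542, 2016.

\bibitem{hs} M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{lh} C. L. Lawson and R. J. Hanson. \emph{Solving Least Squares Problems}. Prentice-Hall, 1974.

\bibitem{lo} G. Leconte and D. Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

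\bibitem{mccormick} G. P. McCormick. Anti-zig-zagging by bending. \emph{Management Sci.}, 15:315--320, 1969.

\bibitem{powell} M. J. D. Powell. Convergence properties of a class of minimization algorithms. In \emph{Nonlinear Programming 2}, pages 1--27. Academic Press, 1975.

\bibitem{rz} F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. \emph{Comput. Optim. Appl.}, 84:225--264, 2023.

\bibitem{rosen} J. B. Rosen. The gradient projection method for nonlinear programming. Part I. Linear constraints. \emph{J. Soc. Indust. Appl. Math.}, 8:181--217, 1960.

\bibitem{wolfe} P. Wolfe. On the convergence of gradient methods under constraint. \emph{IBM J. Res. Develop.}, 16:407--411, 1972.

\bibitem{zoutendijk} G. Zoutendijk. \emph{Methods of Feasible Directions}. Elsevier, 1960.

\end{thebibliography}
\end{document}
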